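\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hS}{\widehat S}

\begin{document}

\title{One-sided Brownian approximation without logarithmic loss for martingales with Bernstein increments and no conditional skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a martingale which satisfies the conditional Bernstein condition with parameter $\epsilon$ and whose differences have vanishing third conditional moments. We construct a Brownian motion $W$ such that $\E\sup_k(S_k-W(\langle S\rangle_k))\le C\epsilon$, whatever the number of steps. The construction gives a Berry--Esseen bound of order $\epsilon$ for all increasing events, and all boundary crossing probabilities, that concern the trajectory after its quadratic characteristic has reached $1$. The boundaries need not be continuous. For increasing events of Brownian probability $1-\Phi(x)$, the relative error is $O((1+x)\epsilon)$ when $0\le x\le\epsilon^{-\alpha}$, $\alpha<1/3$. For i.i.d.\ summands with an exponential moment, the condition on the third moment is also necessary. If it fails, the best one-sided error over $n$ steps has mean of order $\log n$, and the exact rate in the boundary problem is $n^{-1/2}\log n$.
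\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60F17; 60G42; 60E15; 60F10; 62L10

\section{Introduction}

Let $(\xi_i)_{i\ge1}$ be i.i.d.\ random variables with mean zero and variance one, let $S_k=\sum_{i=1}^k\xi_i$, and let $W$ be a standard Brownian motion. If $\E|\xi_1|^3<\infty$, the distribution function of $S_n/\sqrt n$ differs from the standard normal one $\Phi$ by $O(n^{-1/2})$. Nagaev (1970) obtained the same rate for the probability that the rescaled walk stays between two Lipschitz curves; see also Sakhanenko (1974). For curves without regularity, the natural quantity is
\begin{equation}\label{Dn}
D_n=\sup\Big|\P\big(a_k\le S_k\le b_k\ \ \forall k\ge n\big)-\P\big(a_k\le W(k)\le b_k\ \ \forall k\ge n\big)\Big|,
\end{equation}
where the supremum is over all sequences $a_k,b_k\in[-\infty,\infty]$. The general tool for such problems is the coupling of Koml\'os, Major and Tusn\'ady (1976). Under Cram\'er's condition, that $\E e^{h|\xi_1|}<\infty$ for some $h>0$, it satisfies
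\begin{equation}\label{kmt}
\P\Big(\max_{k\le n}|S_k-W(k)|>K\log n+x\Big)\le Ke^{-x/K},\qquad n\ge1,\ x\ge0,
\end{equation}
with $K$ depending on the law of $\xi_1$. This gives $D_n=O(n^{-1/2}\log n)$. By a result of B\'artfai (1966), no coupling can reduce the order $\log n$ in \eqref{kmt} unless $\xi_1$ is normal.

For martingales a logarithm appears already at a single time. Let $(\xi_i,\F_i)$ be martingale differences, with quadratic characteristic $\langle S\rangle_k=\sum_{i\le k}\E[\xi_i^2|\F_{i-1}]$. Consider the following conditions.
\begin{description}
\item[(A1)] For some $\epsilon>0$, all $i$ and all $k\ge2$,
\[
\big|\E[\xi_i^k|\F_{i-1}]\big|\le\tfrac12\,k!\,\epsilon^{k-2}\,\E[\xi_i^2|\F_{i-1}]\quad\text{a.s.}
\]
\item[(A2)] $|\langle S\rangle_n-1|\le\delta^2$ a.s.
\item[(A3)] $\E[\xi_i^3|\F_{i-1}]=0$ a.s.\ for all $i$.
\end{description}
Under (A1) and (A2), with $\epsilon\le1/2$ and $\delta\le1$, Fan, Grama and Liu (2017) obtained the nonuniform bound
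\begin{equation}\label{fgl}
\big|\P(S_n\le x)-\Phi(x)\big|\le C(1+x^2)\Big(\epsilon|\log\epsilon|+\frac{\delta}{1+|x|}\Big)e^{-\widehat x^2/2},
\end{equation}
where $\widehat x\to|x|$ as $\epsilon,\delta\to0$. An example of Bolthausen (1982) shows that $|\log\epsilon|$ is needed, and Fan, Grama and Liu single out this factor as what separates martingales from independent sums. Conditions on the third conditional moments, such as (A3), are known to remove it from the uniform bound for $S_n$; see Bolthausen (1982), Renz (1996) and Wu, Ma, Sang and Fan (2020).

We show that, for boundary problems, the logarithm is governed by skewness and not by dependence. Our main result is that under (A1) and (A3) there is a Brownian motion $W$ with
\begin{equation}\label{intro}
\E\sup_{k}\big(S_k-W(\langle S\rangle_k)\big)\le C\epsilon .
\end{equation}
The constant $C$ is absolute and the horizon may be infinite. Thus B\'artfai's obstruction disappears when only one inequality is required. A second Brownian motion bounds the martingale from below, and the two together replace \eqref{kmt} in any monotone problem. We deduce a nonuniform Berry--Esseen bound of order $\epsilon$ for increasing events on path space. Conversely, we show that a nonzero third moment produces the logarithm even for i.i.d.\ summands. Under Cram\'er's condition the outcome is
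\begin{equation}\label{dich}
D_n=O(n^{-1/2})\ \text{ if }\E\xi_1^3=0,\qquad D_n\asymp n^{-1/2}\log n\ \text{ if }\E\xi_1^3\ne0 .
\end{equation}
To our knowledge, \eqref{intro} and the first half of \eqref{dich} are new even for the simple random walk.

Earlier couplings for martingales are two-sided. We mention the embedding of Strassen (1967), the couplings of Cattaneo, Masini and Underwood (2022, 2026), which also benefit from matching third moments, and the Wasserstein bounds of Fang, Koike and Su (2026). The events in \eqref{Dn} are rectangles in infinitely many coordinates. General martingale bounds over rectangles, such as those of Su and Sun (2026), depend on the dimension.

The proof has two parts. First we construct a two-sided coupling whose error near a given time is controlled by the local behaviour of the Brownian path and by independent marks. This part uses Lindeberg's replacement in the time scale of $\langle S\rangle$, as in Bolthausen (1982) and Grama and Haeusler (2000), and the drift of F\"ollmer (1985). Fang, Koike and Su (2026) combine Lindeberg's method with related score estimates for the terminal value. Then we show that a Brownian motion plus such a local error is dominated by another Brownian motion plus a constant. This part is in the spirit of the enhancement argument of Aizenman and Grimmett (1991) and of the scale-by-scale comparison of Duminil-Copin et al.\ (2020). That independent noise can create stochastic domination was shown, for real random variables, by Pomatto, Strack and Tamuz (2020).

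Section \ref{sec2} contains the results and comments on them. Section \ref{sec3} treats sequential linear regression and self-normalized sums. The proofs are in Sections \ref{sec4} and \ref{sec5} and in the Appendix.

\section{Main Results}\label{sec2}

Let $(\xi_i,\F_i)_{i\ge1}$ be martingale differences, and put $S_0=\langle S\rangle_0=0$. We assume throughout that $\langle S\rangle_k\to\infty$ a.s. This covers finite sequences, which can be prolonged by independent symmetric steps $\pm\epsilon$ without affecting (A1) or (A3). Define
\[
\nu(t)=\max\{k\ge0:\langle S\rangle_k\le t\},\qquad \hS(t)=S_{\nu(t)},\qquad t\ge0 .
\]
Then $\hS(\langle S\rangle_k)=S_k$ a.s. In the statements, $C$ denotes absolute constants and $C_\alpha$ denotes constants depending only on $\alpha$.

\begin{theorem}\label{th1}
Assume (A1) and (A3), and let $0<\alpha<1/3$. On an extension of the probability space there are a standard Brownian motion $W$ and a random variable $\tau\ge1$ such that
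\[
\P(\tau>u)\le C_\alpha e^{-u^\alpha},\qquad u\ge0,
\]
and, almost surely,
\begin{align*}
\hS(t)&\le W(t)+C_\alpha\,\epsilon &&\text{for all } t\ge\epsilon^2\tau,\\
\hS(t)&\le W(t)+C_\alpha\,\epsilon\,\tau &&\text{for all } t\ge0 .
\end{align*}
In particular, taking $\alpha=1/4$, we have $\E\sup_{t\ge0}(\hS(t)-W(t))\le C\epsilon$.
\end{theorem}

Call a Borel set $A$ of c\`adl\`ag paths on $[0,\infty)$ \emph{increasing after time $1$} if $w\in A$ and $w'\ge w$ on $[1,\infty)$ imply $w'\in A$. Any other starting time reduces to $1$ by scaling.

\begin{theorem}\label{th2}
Assume (A1) with $\epsilon\le1$ and (A3), and let $0<\alpha<1/3$. Let $A$ be increasing after time $1$, and define $x\in[-\infty,\infty]$ by $\P(W\in A)=1-\Phi(x)$. Then
\begin{equation}\label{nonunif}
\big|\P(\hS\in A)-\P(W\in A)\big|\le C_\alpha\,\epsilon\,\exp\Big\{-\frac12\min\big(x^2,\epsilon^{-2\alpha}\big)\Big\}.
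\end{equation}
In particular, if $0\le x\le\epsilon^{-\alpha}$, then
\begin{equation}\label{rel}
\bigg|\frac{\P(\hS\in A)}{\P(W\in A)}-1\bigg|\le C_\alpha(1+x)\,\epsilon .
\end{equation}
\end{theorem}

Two-sided boundaries are covered as well. They may start at time $0$, provided that they keep away from the starting point.

\begin{corollary}\label{cor}
Assume (A1) and (A3). Let $g^-,g^+:[0,\infty)\to[-\infty,\infty]$ be Borel functions with $g^-\le-1$ and $g^+\ge1$ on $[0,1)$. Then
\[
\big|\P(g^-\le\hS\le g^+\text{ on }[0,\infty))-\P(g^-\le W\le g^+\text{ on }[0,\infty))\big|\le C\epsilon .
\]
\end{corollary}

The next theorem shows that none of these statements holds without (A3).

\begin{theorem}\label{th3}
Let $(\xi_i)$ be i.i.d.\ with mean zero and variance one. Assume Cram\'er's condition and $\E\xi_1^3\neq0$. There is $c>0$, depending on the law of $\xi_1$, such that the following holds for all large $n$.
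\begin{enumerate}
\item[(i)] Every coupling of $S$ and $W$ satisfies $\E\max_{0\le k\le n}(S_k-W(k))\ge c\log n$.
\item[(ii)] There are $b_n,\dots,b_{2n}\in(-\infty,\infty]$ such that
\[
\P\big(S_k>b_k\text{ for some }k\in[n,2n]\big)-\P\big(W(k)>b_k\text{ for some }k\in[n,2n]\big)\ge c\,\frac{\log n}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

We make several comments.
\begin{enumerate}
\item These results give \eqref{dich}. Under Cram\'er's condition the variables $\xi_i/\sqrt n$ satisfy (A1) with $\epsilon=O(n^{-1/2})$, so Corollary \ref{cor} gives the first half. The lower bound in the second half is Theorem \ref{th3}(ii). For the upper bound, \eqref{kmt} shows that $|S_k-W(k)|\le3K\log k$ for all $k\ge n$, with probability $1-O(1/n)$. The function which equals $3K\log t$ for $t\ge n$ and grows linearly from $0$ on $[0,n]$ has Cameron--Martin norm $O(n^{-1/2}\log n)$. Each event in \eqref{Dn} is a difference of two increasing events, and it remains to apply \eqref{shift} below.

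\item The order $\epsilon$ in \eqref{nonunif} is optimal, as is seen from the atoms of the simple random walk. The bound $1/3$ on $\alpha$ cannot be raised. Indeed, take independent signs divided by $\sqrt n$, $\epsilon=n^{-1/2}$ and $A=\{w(1)>x\}$. For $x=\epsilon^{-\alpha}$ with $1/3<\alpha<1/2$, Cram\'er's expansion shows that the left side of \eqref{rel} is of order $x^4\epsilon^2$, which is much larger than $x\epsilon$. So both Theorem \ref{th2} and Theorem \ref{th1} fail for $\alpha>1/3$. We do not treat $\alpha=1/3$.

\item If $\langle S\rangle_n=1$ and $A=\{w(1)>x\}$, then \eqref{nonunif} replaces the factor $(1+x^2)\epsilon|\log\epsilon|$ of \eqref{fgl} by $\epsilon$ for $|x|\le\epsilon^{-\alpha}$. It does not contain \eqref{fgl}, which needs no condition (A3) and keeps decreasing for larger $|x|$.

\item The Brownian motion in Theorem \ref{th1} is not asserted to be adapted to the filtration of the martingale. The lower bound obtained by applying the theorem to $-S$ uses a different Brownian motion.
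\end{enumerate}

\section{Applications in Statistics}\label{sec3}

\subsection{Linear regression}
Consider observations $y_k=\theta\phi_k+\varepsilon_k$, $k\ge1$, where $(\varepsilon_k,\F_k)$ are martingale differences. The covariate $\phi_k$ is $\F_{k-1}$-measurable, so the design may depend on past responses. Put $I_k=\sum_{i\le k}\phi_i^2$ and let $\theta_k=I_k^{-1}\sum_{i\le k}\phi_iy_i$ be the least squares estimator, with $\theta_k=0$ if $I_k=0$. Confidence sequences are commonly calibrated by Brownian crossing probabilities, following Robbins and Siegmund (1970). The next result bounds the relative error of this calibration when monitoring starts at information $I>0$ and never stops.

\begin{theorem}\label{threg}
Assume that, almost surely, $|\phi_k|\le\epsilon_1$, $I_k\to\infty$, $\E[\varepsilon_k^2|\F_{k-1}]=\sigma^2>0$, $\E[\varepsilon_k^3|\F_{k-1}]=0$, and $|\E[\varepsilon_k^l|\F_{k-1}]|\le\frac12l!\,\epsilon_2^{l-2}\sigma^2$ for all $l\ge2$. Suppose that $\epsilon:=\epsilon_1\epsilon_2/(\sigma\sqrt I)\le1$, and put $n_I=\max\{k:I_k\le I\}$. Let $g:[1,\infty)\to\R$ be nondecreasing, and define $x$ by $1-\Phi(x)=\P(W(t)>g(t)\text{ for some }t\ge1)$. If $0<\alpha<1/3$ and $0\le x\le\epsilon^{-\alpha}$, then
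\[
\bigg|\frac{\P\big(I_k(\theta_k-\theta)>\sigma\sqrt I\,g(1\vee(I_k/I))\text{ for some }k\ge n_I\big)}{1-\Phi(x)}-1\bigg|\le C_\alpha(1+x)\,\epsilon .
\]
\end{theorem}

\subsection{Self-normalized deviations}
Let $[S]_k=\sum_{i\le k}\xi_i^2$. For $0\le t\le1$ put $\Sigma(t)=S_k/\sqrt{[S]_n}$, where $k\le n$ is the largest index with $[S]_k\le t[S]_n$. For symmetric variables with $|\xi_i|\le\epsilon\sqrt{[S]_n}$, Fan, Grama and Liu (2017) approximated the law of $\Sigma(1)$ at the rate $\epsilon|\log\epsilon|$. The following bound concerns the whole trajectory and requires no moments.

\begin{theorem}\label{thsn}
Let $\xi_1,\dots,\xi_n$ be independent and symmetric, with $[S]_n>0$ a.s. Let $0<a\le1$, and let $g^\pm:[0,1]\to[-\infty,\infty]$ be Borel functions with $g^-\le-a$ and $g^+\ge a$ on $[0,a^2)$. Then
\[
\big|\P(g^-\le\Sigma\le g^+\text{ on }[0,1])-\P(g^-\le W\le g^+\text{ on }[0,1])\big|\le\frac Ca\,\E\bigg[\frac{\max_{i\le n}|\xi_i|}{\sqrt{[S]_n}}\bigg].
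\]
\end{theorem}

\section{Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}}\label{sec4}

Theorem \ref{th1} follows from Propositions \ref{prop1} and \ref{prop2} below. Until its proof is complete, we fix
\[
\gamma\in(\alpha/2,\,1/6),\qquad\beta=\tfrac12+\gamma\in(\tfrac12,\tfrac23),
\]
and we allow the positive constants $C,c$ to depend on $\gamma$. Dividing the martingale by $5\epsilon$, we assume that $\epsilon=1/5$. We write $\varphi_u$ for the centred normal density with variance $u$.

\subsection{Auxiliary results}

We use two standard facts. The first is a consequence of Theorem 11 of Strassen (1965). Let $V,U$ be random elements of $C[0,\infty)$, ordered pointwise, and let $p\ge0$. Then $V$ and $U$ can be coupled with $\P(V\le U)\ge1-p$ if and only if
\begin{equation}\label{strassen}
\P(V\in A)\le\P(U\in A)+p\quad\text{for all increasing Borel sets }A .
\end{equation}
The second follows from the Cameron--Martin formula and the Neyman--Pearson lemma; see Kuelbs and Li (1998). If $h(0)=0$, $\|h\|^2:=\int_0^\infty h'(t)^2dt<\infty$ and $\P(W\in A)=1-\Phi(x)$, then
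\begin{equation}\label{shift}
1-\Phi(x+\|h\|)\le\P(W+h\in A)\le1-\Phi(x-\|h\|).
\end{equation}

Put $\sigma_i^2=\E[\xi_i^2|\F_{i-1}]$. By (A1), $\sigma_i^4\le\E[\xi_i^4|\F_{i-1}]\le12\epsilon^2\sigma_i^2$, so $\sigma_i^2<1/2$. Expanding the exponential gives
\begin{equation}\label{mgf}
\E[e^{\lambda\xi_i}|\F_{i-1}]\le e^{\lambda^2\sigma_i^2},\qquad|\lambda|\le2 .
\end{equation}
Let $\nu_0=0$ and $\nu_k=\nu(k)$ for $k\ge1$. These are stopping times, because $\langle S\rangle$ is predictable. Put $s_k=S_{\nu_k}$ and $t_k=\langle S\rangle_{\nu_k}\in(k-\frac12,k]$. The $k$th \emph{block} is the finite sequence $\zeta_k=(\xi_i,\sigma_i^2)_{\nu_{k-1}<i\le\nu_k}$. It determines
\[
X_k=s_k-s_{k-1},\qquad\Delta_k=t_k-t_{k-1}\in[\tfrac12,\tfrac32],\qquad X_k^*=\max_{\nu_{k-1}\le i\le\nu_k}|S_i-s_{k-1}| .
\]
Let $\mu_k$ be the conditional law of $\zeta_{k+1}$ given the \emph{history} $(\zeta_1,\dots,\zeta_k)$. For almost every history, the variables $X,\Delta,X^*$ of a block with law $\mu=\mu_k$ satisfy
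\begin{equation}\label{block}
\E_\mu e^{X^*}\le C,\qquad\E_\mu X=\E_\mu[X^2-\Delta]=\E_\mu[X^3-3X\Delta]=0 .
\end{equation}
Indeed, \eqref{mgf} and the maximal inequality give $\mu(X^*>x)\le2e^{6-2x}$. The identities follow by optional stopping, since $S$, $S^2-\langle S\rangle$ and, by (A3), $S^3-3S\langle S\rangle$ are martingales, also after restarting at $\nu_k$.

For a law $\mu$ as in \eqref{block}, $a\in\R$ and $0\le b\le1/3$, put
\[
L(a,b)=\frac1{\sqrt{1-b\Delta}}\exp\bigg\{\frac{aX-a^2\Delta/2-bX^2/2}{1-b\Delta}\bigg\},\qquad q(a,b)=\E_\mu L(a,b).
\]
A direct computation gives
\begin{equation}\label{ratio}
L(y/u,1/u)=\varphi_{u-\Delta}(y-X)/\varphi_u(y),\qquad u\ge3 .
\end{equation}
When $b>0$ or $|a|\le1/4$, define $f=\partial_a\log q$ and the conjugate law $d\mu^{a,b}=L(a,b)\,d\mu/q(a,b)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem}
(i) There is $c_0>0$ such that, for $|a|\le c_0$ and $0\le b\le c_0$,
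\begin{gather*}
|f(a,b)|\le C(|a|^3+|a|b+b^2),\qquad|\partial_af(a,b)|\le C,\\
\E_{\mu^{a,b}}e^{X^*/2}\le C,\qquad\big|\E_{\mu^{a,b}}X-a\,\E_\mu\Delta\big|\le C(a^2+b).
\end{gather*}
(ii) Draw a block from $\mu$ and, given the block, let $Z$ be a Brownian motion started from $X$ at time $\Delta$. Then the process
\[
Z(u)-u\int_u^\infty f\big(Z(r)/r,1/r\big)\frac{dr}{r^2},\qquad u\ge3,
\]
has the law of $(W(u))_{u\ge3}$.
\end{lemma}

\subsection{A two-sided coupling with local error}

\begin{proposition}\label{prop1}
There are constants $u_0,C_1\ge1$, depending only on $\gamma$, with the following property. On an extension of the probability space there are a Brownian motion $W$ and nonnegative i.i.d.\ marks $(E_p)_{p\ge0}$, independent of $W$ and with $\P(E_p>x)\le Ce^{-cx^{2\gamma}}$, such that almost surely, for every $t\ge0$, there is an integer $p\ge0$ with
\begin{equation}\label{local}
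p\le t\le p+105\rho_p\qquad\text{and}\qquad|\hS(t)-W(t)|\le C_1\rho_p^\beta .
\end{equation}
Here $\rho_p$ is the least $r\ge\max(2u_0,E_p)$ such that $|W(s)-W(p)|\le\max(r,s-p)^\beta$ for all $s\ge p$.
\end{proposition}

\begin{proof}
We start from $W$ and generate a sequence of blocks with the law of $(\zeta_k)$. Regular conditional distributions then transfer the result to an extension of the original space. The integer $u_0$ is taken large enough for the inequalities below.

\smallskip
\emph{Step 1: construction.} Let $\mathcal C$ be the set of continuous paths $z$ on $[0,\infty)$ with $z(t)=o(t^\beta)$ at infinity. Paths given only on a half-line are extended to the left as constants. Fix a history $(\zeta_1,\dots,\zeta_k)$, $k\ge0$, and let $f$ correspond to $\mu_k$. Put $\widehat f(y,u)=f([y]_u/u,1/u)$, where $[y]_u$ is the point of $[-200u^\beta,200u^\beta]$ nearest to $y$. By Lemma \ref{lem}(i), for $u\ge u_0$, we have $|\widehat f(y,u)|\le Cu^{3\beta-3}$, and $\widehat f(\cdot,u)$ is Lipschitz with constant $C/u$. For $z\in\mathcal C$ define
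\[
(G_kz)(t)=z(t)-(t-t_k)\int_t^\infty\widehat f\big(z(r)-s_k,\,r-t_k\big)\frac{dr}{(r-t_k)^2},\qquad t\ge k+u_0,
\]
and let $G_kz-z$ be constant on $[0,k+u_0]$. Then
\begin{equation}\label{Gsmall}
|(G_kz)(t)-z(t)|\le C(t-k)^{3\beta-3},\qquad t\ge k+u_0 .
\end{equation}
The map $z\mapsto G_kz-z$ is Lipschitz in the supremum norm, with constant $C/u_0\le1/2$. The same is true on every half-line $[t,\infty)$. By the contraction principle, $G_k$ is a bijection of $\mathcal C$, and the restrictions of $z$ and $G_kz$ to $[t,\infty)$ determine each other. Define also
\[
\Theta_k(z)=\sup\big\{t\ge k+u_0:\ |z(t)-s_k|\ge200(t-t_k)^\beta\big\},\qquad\sup\emptyset=k+u_0 .
\]

Put $Y_{-1}=W$ and $T_{-1}=0$. When $\zeta_1,\dots,\zeta_k$ have been generated, set
\[
Y_k=G_k^{-1}Y_{k-1},\qquad T_k=\max\{T_{k-1},\Theta_k(Y_k)\}.
\]
Conditionally on $\mathcal H_k=\sigma(W,\zeta_1,\dots,\zeta_k)$, draw $\zeta_{k+1}$ from
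\begin{equation}\label{draw}
\mu_k^{y/u,\,1/u},\qquad\text{where }u=T_k-t_k,\quad y=Y_k(T_k)-s_k .
\end{equation}
Thus the martingale is steered towards the point $(T_k,Y_k(T_k))$. By the definition of $\Theta_k$, we have $u\ge u_0$ and $|y|\le200u^\beta$, so Lemma \ref{lem}(i) applies. Since $3\beta-3<-1$, summing \eqref{Gsmall} gives
\begin{equation}\label{YW}
|Y_k(t)-W(t)|\le C\sum_{j\ge u_0}j^{3\beta-3}\le1,\qquad t\ge k+u_0 .
\end{equation}
Condition (A3) is needed only for the convergence of this series.

\smallskip
\emph{Step 2: the blocks have the right law.} Call a measurable functional $\mathsf T:\mathcal C\to[0,\infty)$ a \emph{backward rule} if, for every $t$, the event $\{\mathsf T(z)\ge t\}$ depends only on $z|_{[t,\infty)}$. The corresponding stopped path is $z(\cdot\vee\mathsf T(z))$. If $z'=z$ on $[\mathsf T(z),\infty)$, then $\mathsf T(z')=\mathsf T(z)$ and the stopped paths agree. For a fixed history, the functionals
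\[
\mathsf T_{-1}=0,\qquad\mathsf T_k(z)=\max\{\mathsf T_{k-1}(G_kz),\Theta_k(z)\}
\]
are backward rules, and $T_k=\mathsf T_k(Y_k)$.

We prove the following by induction on $k$. The history $(\zeta_1,\dots,\zeta_k)$ has the original law. Given the history, $Y_{k-1}$ stopped by $\mathsf T_{k-1}$ is distributed as a Brownian motion started from $s_k$ at time $t_k$ and stopped by $\mathsf T_{k-1}$.

This is clear for $k=0$. Assume it for $k$, and fix the history. Let $\zeta$ have law $\mu_k$ and, given $\zeta$, let $Z$ be a Brownian motion started from $s_k+X$ at time $t_k+\Delta$. Apply Lemma \ref{lem}(ii) with the origin moved to $(t_k,s_k)$. It gives a process $B$ which, on $[k+u_0,\infty)$, is distributed as a Brownian motion started from $s_k$ at time $t_k$. On $[\Theta_k(Z),\infty)$ the truncation in $\widehat f$ is inactive, so $B=G_kZ$ and hence $G_k^{-1}B=Z$ there. Since $\mathsf T_k\ge\Theta_k$, the paths $G_k^{-1}B$ and $Z$ coincide when stopped by $\mathsf T_k$.

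For any $w\in\mathcal C$ we have $\mathsf T_k(G_k^{-1}w)\ge\max\{\mathsf T_{k-1}(w),k+u_0\}$. Hence $G_k^{-1}w$ stopped by $\mathsf T_k$ is a function of $w$ stopped by $\mathsf T_{k-1}$, and it involves only times $t\ge k+u_0$. By the induction hypothesis, $Y_k$ stopped by $\mathsf T_k$ therefore has the law of $Z$ stopped by $\mathsf T_k$.

For a fixed $T\ge k+u_0$, Bayes' formula and \eqref{ratio} show that the law of $\zeta$ given $Z|_{[T,\infty)}$ is $\mu_k^{y/u,1/u}$, with $u=T-t_k$ and $y=Z(T)-s_k$. This extends to the backward rules $2^{-j}\lfloor2^j\mathsf T_k\rfloor$ by decomposing over their values. It then extends to $\mathsf T_k$, because the conjugate law is continuous in $(u,y)$ in total variation. Comparing with \eqref{draw}, we see that $\zeta_{k+1}$ and the stopped $Y_k$ have the same joint law as $\zeta$ and the stopped $Z$. This is the assertion for $k+1$.

\smallskip
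\emph{Step 3: the marks.} Put $h_k=T_k-k\ge u_0$ and $N_k=\sum_{i\le k}(X_i-\E[X_i|\mathcal H_{i-1}])$. By Lemma \ref{lem}(i), in the notation of \eqref{draw},
\[
\E[X_{k+1}|\mathcal H_k]=\lambda_k\big(y+O(1+y^2/u)\big),\qquad\lambda_k=u^{-1}\E_{\mu_k}\Delta .
\]
Here $y^2/u\le Cu^{2\beta-1}$ and $2\beta-1<\beta$. Using \eqref{YW}, we get
\begin{equation}\label{revert}
s_{k+1}=(1-\lambda_k)s_k+\lambda_kw_k+N_{k+1}-N_k,\qquad\frac1{3h_k}\le\lambda_k\le1,\qquad|w_k-W(T_k)|\le h_k^\beta .
\end{equation}
Divide time into episodes by $k_0=0$ and $k_{m+1}=k_m+\lceil20h_{k_m}\rceil$, and put
\[
\Xi_m=\max_{k_m<k\le k_{m+1}}\big(|N_k-N_{k_m}|+X_k^*\big).
\]
The time $k_{m+1}$ is $\mathcal H_{k_m}$-measurable, and $\E[e^{X_{k+1}^*/2}|\mathcal H_k]\le C$. For $x\ge h_{k_m}$ the episode has at most $21x$ steps. So Bernstein's maximal inequality and a union bound give $\P(\Xi_m>x^\beta|\mathcal H_{k_m})\le Ce^{-cx^{2\gamma}}$. Consequently $\Xi_m'=\Xi_m^{1/\beta}\mathbf 1\{\Xi_m>h_{k_m}^\beta\}$ satisfies
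\[
\P(\Xi'_m>x\,|\,\mathcal H_{k_m})\le\min\{1,Ce^{-cx^{2\gamma}}\}=:1-F(x)\qquad\text{for all }x\ge0 .
\]

Take independent uniform variables $(\omega_p)$, independent of everything else. If $p$ is not one of the $k_m$, put $E_p=F^{-1}(\omega_p)$. If $p=k_m$, let $E_p$ be the image under $F^{-1}$ of the conditional probability integral transform of $\Xi_m'$ given $\mathcal H_{k_m}$, randomized by $\omega_p$. Then $\Xi'_m\le E_{k_m}$, so
\begin{equation}\label{noise}
\Xi_m\le\max(h_{k_m},E_{k_m})^\beta .
\end{equation}
Let $p^+$ be the first $k_m\ge p$. The variables $W,E_0,\dots,E_{p-1}$ and the event $\{p^+=p\}$ are measurable with respect to $\mathcal H_{p^+}\vee\sigma(\omega_0,\dots,\omega_{p-1})$. Given this $\sigma$-field, $E_p$ has distribution function $F$. Hence the marks are i.i.d.\ and independent of $W$.

\smallskip
\emph{Step 4: one episode.} The rest of the proof is deterministic. Write $p=k_m$, $p'=k_{m+1}$, $R=\max(h_p,\rho_p)$ and $e_k=s_k-W(p)$. Then $p'-p\le21R$, and $\Xi_m\le R^\beta$ by \eqref{noise}. By \eqref{YW} and the bound on $y$ in \eqref{draw},
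\[
|e_p|\le200(h_p+\tfrac12)^\beta+1+R^\beta\le202R^\beta .
\]
For $p\le k\le p'$ and $t\ge k+u_0$ we have
\[
|Y_k(t)-s_k|\le1+\max(R,t-p)^\beta+|e_k|\le(t-k)^\beta+22R^\beta+|e_k| .
\]
It follows that
\begin{equation}\label{push}
\Theta_k(Y_k)-k\le\max\Big\{u_0,\Big(\frac{|e_k|+22R^\beta}{199}\Big)^{1/\beta}\Big\}.
\end{equation}
We claim that
\begin{equation}\label{episode}
h_k\le2R,\qquad|e_k|\le\big(200e^{-(k-p)/(6R)}+30\big)R^\beta,\qquad p\le k\le p' .
\end{equation}
This holds for $k=p$. Suppose that it holds for the indices $p\le i<k$. For these indices $T_i-p\le23R$, so $|w_i-W(p)|\le25R^\beta$. Also $\lambda_i\ge1/(6R)$. By \eqref{revert}, the numbers $\tilde e_i=e_i-(N_i-N_p)$ satisfy
\[
\tilde e_{i+1}=(1-\lambda_i)\tilde e_i+\lambda_i\big(w_i-W(p)-(N_i-N_p)\big).
\]
Hence $|\tilde e_k|\le e^{-(k-p)/(6R)}|e_p|+26R^\beta$, which gives the bound on $e_k$. Since $(252/199)^{1/\beta}<2$, inequality \eqref{push} now gives $h_k\le2R$. This proves \eqref{episode}. For $k\le t\le k+1$ we have $|\hS(t)-s_k|\le X_{k+1}^*$, and so
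\begin{equation}\label{errR}
|\hS(t)-W(t)|\le252R^\beta,\qquad p\le t\le p' .
\end{equation}

Suppose that $h_p>\rho_p$, so that $R=h_p\ge2u_0$. For $k<p'-2R$ we have $T_k<p'$. For $p'-2R\le k\le p'$ we have $k-p\ge18R$, so $|e_k|\le40R^\beta$, and \eqref{push} gives $\Theta_k(Y_k)-k\le R/2$. Therefore
\begin{equation}\label{halve}
h_{p'}\le h_p/2\quad\text{if }h_p>\rho_p,\qquad h_{p'}\le2\rho_p\quad\text{if }h_p\le\rho_p .
\end{equation}

\emph{Step 5: conclusion.} Since $|Y_0(t)|\le1+\max(\rho_0,t)^\beta$ for $t\ge u_0$, we have $h_0\le\rho_0$. Given $t\in[k_m,k_{m+1}]$, let $p$ be the last of $k_0,\dots,k_m$ with $h_p\le\rho_p$. By \eqref{halve}, the values of $R$ in the successive episodes from $p$ up to $k_m$ are at most $\rho_p,2\rho_p,\rho_p,\rho_p/2,\dots$. Their sum is at most $5\rho_p$, so $t-p\le105\rho_p$. Now \eqref{errR} gives \eqref{local} with $C_1=504$.
\end{proof}

\subsection{Absorbing the local error}

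\begin{proposition}\label{prop2}
In the setting of Proposition \ref{prop1}, on a further extension of the space, there are a Brownian motion $W'$ and a random variable $\tau_0$ such that $\P(\tau_0>u)\le Ce^{-cu^{2\gamma}}$ and, almost surely, $\hS(t)\le W'(t)+C$ for all $t>\tau_0$.
\end{proposition}

\begin{proof}
We shall choose first an odd integer $Q>1000$, and then an integer $\ell_0\ge2u_0$. Both will depend only on $\gamma$. In Steps 1--3 the constants do not depend on $Q$ or $\ell_0$, except that $C_Q$ depends on $Q$. Put
\[
\ell_j=\ell_0Q^j\quad(j\ge-1),\qquad x_j=\ell_{j-1}^\gamma/20\quad(j\ge0).
\]

\emph{Step 1: independent pieces.} With $\mathbf N=\{0,1,\dots\}$, consider the two grids $\ell_j\mathbf N$ and $\{0\}\cup\ell_j(\mathbf N+\frac12)$ of level $j\ge0$. As $Q$ is odd, each of the two sequences of grids is nested. A \emph{cell} of level $j$ is a closed interval between consecutive points of one of these grids.

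Extending the space, write $W=(W^1+W^2)/\sqrt2$, where $W^1$ and $W^2$ are independent Brownian motions, independent of the marks. Let $W_j^e$ be the linear interpolation of $W^e$ on the $e$th grid of level $j$, and let $W^e_{-1}=W^e$. For a cell $J$ of that grid, put
\[
b_J=(W^e_{j-1}-W^e_j)\mathbf 1_J/\sqrt2 .
\]
As in L\'evy's construction, the $b_J$ are independent continuous Gaussian processes, and $W=\sum_Jb_J$. The series converges absolutely and locally uniformly.

Put $m_0(u)=\sqrt{\ell_0}$, and $m_j(u)=\min\{u/\sqrt{\ell_{j-1}},\sqrt u,\sqrt{\ell_j}\}$ for $j\ge1$. The \emph{weight} of a cell $J$ of level $j$ is
\[
\|J\|=\sup_{s\ne t}\frac{|b_J(t)-b_J(s)|}{m_j(|t-s|)} .
\]
For the cells $[i\ell_0,(i+1)\ell_0]$ of level $0$, we replace this number by its maximum with all $E_p^\gamma$, $i\ell_0\le p<(i+1)\ell_0$. The Gaussian variables in the supremum have variance at most $1$. By scaling, the mean of the supremum is at most $C_Q$. Gaussian concentration and the tail bound for the marks give
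\[
\P(\|J\|>x)\le C_Q\ell_0e^{-2c_1x^2},
\]
where $c_1\in(0,1/8]$ depends only on $\gamma$.

Let $J^*$ be the set of $t\ge0$ within distance $106\ell_j$ of $J$. Fix a continuous function $0\le\chi_J\le1$ that vanishes outside $J^*$ and equals $1$ within distance $105\ell_j$ of $J$. Each point lies in at most $C$ of the sets $J^*$ of any given level.

Every $t\ge\ell_{j+1}$ is at distance at least $\ell_{j+1}/4$ from one of the two grids of level $j+1$. So, if $J\subset[\ell_{j+1},\infty)$, we can choose a cell of level $j+1$ which contains $J^*$ and whose endpoints are at distance at least $\ell_{j+1}/8$ from $J^*$. We call it the \emph{parent} of $J$. The other cells are \emph{roots}. In this way the cells are partitioned into finite trees. There are at most $2Q+2$ roots of level $j$, and they satisfy $J^*\subset[0,2\ell_{j+1}]$. A cell has at most $2Q$ children.

Write $I\preceq J$ if $I=J$ or $I$ is a descendant of $J$. There are at most $4\ell_j/\ell_0$ such cells $I$. Call $J$ \emph{bad} if $\|I\|>x_j$ for some $I\preceq J$. Then
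\[
\P(J\text{ is bad})\le\pi_j:=C_Q\ell_je^{-2c_1x_j^2}.
\]
Put $d_J=C_1\ell_j^\beta\,\mathbf 1\{J\text{ is bad}\}\,\chi_J$. Finally, call a level $j$ \emph{exceptional} if some cell $I\subset[0,2\ell_j]$ of level at most $j$ has $\|I\|>x_j$. This event has probability at most $C\pi_j$.

\smallskip
\emph{Step 2: the error is carried by the bad cells.} We show that
\begin{equation}\label{dirt}
\hS(t)\le W(t)+C_1\ell_0^\beta+\sum_Jd_J(t),
\end{equation}
unless $t\le2\ell_{j+1}$ for some exceptional level $j$. Take $p$ as in \eqref{local}. If $\rho_p\le\ell_0$, there is nothing to prove. Otherwise $\ell_{k-1}<\rho_p\le\ell_k$ for some $k\ge1$. We claim that there are $j\ge k$ and a cell $I$ of level at most $j$ such that
\begin{equation}\label{witness}
I\cap[p,p+\ell_j]\ne\emptyset,\qquad\|I\|>x_j .
\end{equation}
Suppose not. Then $E_p\le\ell_{k-1}$. Let $u\ge\ell_{k-1}$, choose $j\ge k$ with $\ell_{j-1}\le u<\ell_j$, and let $s\in[p,p+u]$. At most four cells of each level contribute to $W(s)-W(p)$. Hence
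\[
|W(s)-W(p)|\le4x_j\sum_{i\le j}m_i(u)+4\sum_{i>j}\frac{x_iu}{\sqrt{\ell_{i-1}}}\le\frac4{20}\big(3u^\beta+2u^\beta\big)=u^\beta .
\]
This gives $\rho_p\le\ell_{k-1}$, a contradiction.

By \eqref{local} and \eqref{witness}, $t$ is within distance $105\ell_j$ of $I$. If $I\preceq J$ for a cell $J$ of level $j$, then $J$ is bad and $d_J(t)=C_1\ell_j^\beta\ge C_1\rho_p^\beta$, so \eqref{dirt} holds. Otherwise the root above $I$ has level less than $j$, so $I\subset[0,2\ell_j]$. Then $j$ is exceptional and $t\le107\ell_j\le2\ell_{j+1}$.

\smallskip
\emph{Step 3: domination on a tree.} Write $j(I)$ for the level of $I$. For a cell $J$ of level $j$, put
\[
U_J=\sum_{I\preceq J}b_I,\qquad V_J=\sum_{I\preceq J}\big(b_I+d_I-2^{-j(I)}\chi_I\big),\qquad p_j=e^{-c_1x_j^2}.
\]
We prove by induction on $j$ that
\begin{equation}\label{dom}
\P(V_J\in A)\le\P(U_J\in A)+p_j\quad\text{for all increasing Borel sets }A\subset C[0,\infty).
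\end{equation}
Whatever $Q$ is, we can take $\ell_0$ so large that $2\pi_j+e^{-x_j^2/2}\le p_j$ for all $j\ge0$. If $J$ has no children, then $V_J\le U_J$ unless $J$ is bad, and \eqref{dom} follows.

Now let $J$ have children, so that $j\ge1$ and $J$ has length $\ell_j$. Let $U$ and $V$ be the sums of $U_I$ and $V_I$ over the children $I$ of $J$. Different children involve independent variables, and these are independent of $b_J$. We apply \eqref{strassen} to each child and take the product of the couplings. This gives
\begin{equation}\label{children}
\P(V\in A')\le\P(U\in A')+2Qp_{j-1}\quad\text{for all increasing Borel sets }A' .
\end{equation}
The error $2Qp_{j-1}$ is much larger than $p_j$. We reduce it by using one Gaussian coordinate of $b_J$.

Among the interpolation nodes of $b_J$, take one nearest to the midpoint of $J$. Let $\Lambda$ be the tent function on $J$ with value $1$ at this node. The covariance of the Brownian bridge shows that
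\[
b_J=\eta\Lambda+b',\qquad\eta\sim N(0,\sigma^2),\qquad\ell_j/9\le\sigma^2\le\ell_j/8,
\]
with $\eta$ independent of $b'$. We have $\Lambda\ge1/5$ on the supports of $U$ and $V$. If $J$ is not bad, then $|U|\le2x_j\sum_{i<j}\sqrt{\ell_i}\le\ell_{j-1}^\beta$. Moreover, $|V-U|\le C\ell_{j-1}^\beta$ always. Hence
\begin{equation}\label{small}
\P\big(|U|\le H\Lambda\text{ and }|V|\le H\Lambda\big)\ge1-\pi_j,\qquad H=C\ell_{j-1}^\beta\ge1 .
\end{equation}

Fix an increasing set $A$ and a value of $b'$. Put $A'=A-b'$ and
\[
P_V(z)=\P(V+z\Lambda\in A'),\qquad P_U(z)=\P(U+z\Lambda\in A'),\qquad z_0=\inf\{z:z\Lambda\in A'\}\in[-\infty,\infty].
\]
By \eqref{small}, $P_V(z)\le\pi_j$ for $z<z_0-H$, and $P_U(z)\ge1-\pi_j$ for $z>z_0+H$. Together with \eqref{children}, this gives
\[
P_V(z)\le P_U(z)+\pi_j+2Qp_{j-1}\mathbf 1\{|z-z_0|\le H\}.
\]
Put $\delta=2^{-j}$. Taking $z=\eta-\delta$ and averaging over $\eta$, we obtain
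\begin{equation}\label{lossgain}
\E P_V(\eta-\delta)\le\E P_U(\eta)+\pi_j+\mathcal L-\mathcal G,
\end{equation}
where
\[
\mathcal L=2Qp_{j-1}\P(|\eta-\delta-z_0|\le H),\qquad\mathcal G=\E[P_U(\eta)-P_U(\eta-\delta)]\ge0 .
\]

We show that $\mathcal L-\mathcal G\le e^{-x_j^2/2}$. If $z_0$ is infinite, then $\mathcal L=0$. Otherwise put $K=[z_0-H-1,z_0+H+1]$. If $K$ does not meet $[-\sigma x_j,\sigma x_j]$, then $\mathcal L\le e^{-x_j^2/2}$, provided that $2Qp_{j-1}\le1$.

Suppose that $K$ meets this interval. By \eqref{small}, the threshold $z(U)=\inf\{z:U+z\Lambda\in A'\}$ is within distance $H$ of $z_0$ with probability at least $1/2$. It is independent of $\eta$. Therefore
\[
\mathcal G=\P\big(z(U)<\eta<z(U)+\delta\big)\ge\frac\delta2\min_K\varphi_{\sigma^2},\qquad\mathcal L\le4QHp_{j-1}\max_K\varphi_{\sigma^2}.
\]
The length of $K$ is at most $CQ^{-1/2}\sigma x_j$. Since $x_j=Q^\gamma x_{j-1}$, it follows that
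\[
\frac{\max_K\varphi_{\sigma^2}}{\min_K\varphi_{\sigma^2}}\le\exp\{CQ^{-1/2}x_j^2\}=\exp\{CQ^{2\gamma-1/2}x_{j-1}^2\}.
\]
As $2\gamma<1/2$, we can fix $Q$ so that the right side is at most $p_{j-1}^{-1/2}$. We then take $\ell_0$ so large that, in addition, $2^{j+3}QHp_{j-1}^{1/2}\le1$ for all $j\ge1$. With these choices $2Qp_{j-1}\le1$ and $\mathcal L\le\mathcal G$, as required.

If $J$ is not bad, then $V_J\le V+b'+(\eta-\delta)\Lambda$. Also $U_J=U+b'+\eta\Lambda$. Integrating \eqref{lossgain} over $b'$, we get
\[
\P(V_J\in A)\le\P(U_J\in A)+2\pi_j+e^{-x_j^2/2}.
\]
This proves \eqref{dom}.

\smallskip
\emph{Step 4: conclusion.} The processes $V_J$ attached to the roots are independent. By \eqref{dom} and \eqref{strassen}, we can construct independent processes $U'_J$, one for each root, such that $U'_J$ has the law of $U_J$ and $\P(V_J\le U'_J)\ge1-p_{j(J)}$. The sum $W'$ of the $U'_J$ has the same law as the sum of the $U_J$ over the roots, which is $W$.

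Let $j^*$ be the largest level that is exceptional or has a root at which $V_J\le U_J'$ fails. Put $j^*=0$ if there is no such level. Then
\[
\P(j^*\ge j)\le\sum_{i\ge j}\big(C\pi_i+(2Q+2)p_i\big)\le Ce^{-c\ell_j^{2\gamma}},\qquad j\ge1 .
\]
So $\tau_0=2\ell_{j^*+1}$ has the required tail. Let $t>\tau_0$. Then \eqref{dirt} holds. Moreover $V_J(t)\le U'_J(t)$ for every root $J$, since both sides vanish when $j(J)\le j^*$. Summing over the roots gives
\[
\hS(t)\le W'(t)+C_1\ell_0^\beta+\sum_I2^{-j(I)}\chi_I(t)\le W'(t)+C.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $W'$ and $\tau_0$ from Proposition \ref{prop2}, and put $\tau_1=\sup_{t\le\tau_0}(\hS(t)-W'(t))$. By \eqref{mgf} and the maximal inequality,
\[
\P(\tau_1>u)\le\P(\tau_0>u)+\P\Big(\sup_{t\le u}\hS(t)>\frac u2\Big)+\P\Big(\inf_{t\le u}W'(t)<-\frac u2\Big)\le Ce^{-cu^{2\gamma}}.
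\]
Put $\tau=25(1+\tau_0+\tau_1)$, and use $W'$ as the Brownian motion. Since $2\gamma>\alpha$, the theorem follows for $\epsilon=1/5$. The general case follows by Brownian scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $h(t)=C_\alpha\epsilon\min(t,1)$, so that $\|h\|=C_\alpha\epsilon$. On the event $\{\tau\le\epsilon^{-2}\}$, the relation $\hS\in A$ implies $W+h\in A$. By \eqref{shift},
\[
\P(\hS\in A)\le1-\Phi(x-C_\alpha\epsilon)+C_\alpha e^{-\epsilon^{-2\alpha}}.
\]
Applying Theorem \ref{th1} to $-S$, we get in the same way
\[
\P(\hS\in A)\ge1-\Phi(x+C_\alpha\epsilon)-C_\alpha e^{-\epsilon^{-2\alpha}}.
\]
Put $\bar x=\min(|x|,\epsilon^{-\alpha})$. Since $\bar x\epsilon\le1$, both $|\Phi(x\pm C_\alpha\epsilon)-\Phi(x)|$ and $e^{-\epsilon^{-2\alpha}}$ are at most $C'_\alpha\epsilon e^{-\bar x^2/2}$. This proves \eqref{nonunif}. For \eqref{rel}, use $1-\Phi(x)\ge\varphi_1(x)/(1+x)$, $x\ge0$.
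\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The event in question is $A_1\setminus A_2$, where
\[
A_1=\{w\ge g^-\},\qquad A_2=A_1\cap\{w(t)>g^+(t)\text{ for some }t\}.
\]
Both sets are increasing, and it suffices to treat each of them. Apply Theorem \ref{th1} with $\alpha=1/4$, and put $\eta=C_{1/4}\,\epsilon$. We may assume that $\epsilon,\eta\le1/2$. By Doob's inequality, with probability $1-O(\epsilon)$ we have
\[
\tau\le1/\epsilon,\qquad\sup_{t\le\epsilon}|\hS(t)|\le1,\qquad\sup_{t\le\epsilon}|W(t)|\le1/2 .
\]
On this event $\hS\in A_i$ implies $W+\eta\in A_i$.

Let $\widetilde W$ equal $-W$ until $W$ first hits $-\eta/2$, and $W+\eta$ afterwards. This is a standard Brownian motion. With probability $1-O(\eta)$, the hit occurs before time $1$ and before $W$ reaches $1/2$. In that case $\widetilde W$ and $W+\eta$ stay in $[-1,1]$ until they meet, so either both belong to $A_i$ or neither does. Hence $\P(\hS\in A_i)\le\P(W\in A_i)+C\epsilon$. The reverse bound follows in the same way from Theorem \ref{th1} for $-S$.
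\end{proof}

\subsection{Proof of Theorem \ref{th3}}

Here the constants may depend on the law of $\xi_1$. Put $\kappa=\E\xi_1^3$ and $\varsigma=\operatorname{sign}\kappa$. We build a boundary on a Cantor-type set of times, in such a way that each generation contributes a fixed discrepancy.

We need two facts. First, by Rio (2009), if $\E\xi_1^4<\infty$, then for each $r$ the two variables $S_r$ and $W(r)$ can be coupled so that
\begin{equation}\label{rio}
\E(S_r-W(r))^2\le C .
\end{equation}
Second, the function $K_r(y)=\E(S_r-y\sqrt r)^+-\E(W(r)-y\sqrt r)^+$ satisfies
\begin{equation}\label{edge}
\sup_y\big|K_r(y)-\kappa y\varphi_1(y)/6\big|\to0,\qquad r\to\infty .
\end{equation}
To see this, let $\psi$ be the characteristic function of $\xi_1$. The Fourier transform of $K_r$ is $-\sqrt r\,s^{-2}(\psi(s/\sqrt r)^r-e^{-s^2/2})$. It tends pointwise to $i\kappa se^{-s^2/2}/6$, which is the transform of $\kappa y\varphi_1(y)/6$. For a small fixed $\delta>0$, it is bounded by $C|s|e^{-s^2/4}$ on $|s|\le\delta\sqrt r$. Its $L^1$ norm outside this interval is at most $\int_{|s|>\delta}(|\psi(s)|^r+e^{-rs^2/2})s^{-2}ds$, which tends to $0$ because $|\psi|<1$ almost everywhere. So the transforms converge in $L^1$, and \eqref{edge} follows.

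\smallskip
\emph{The functionals.} Let $n_j=n_0L^j$, where the integer $L\ge4$ and then $n_0$ will be chosen large. The constants $C$ below depend on neither of them. Define $M_j(w_0,\dots,w_{n_j})$ recursively by $M_0(w)=w_0$ and
\[
M_{j+1}(w)=\max\big\{M_j(w_0,\dots,w_{n_j}),\ M_j(w_{n_j+r},\dots,w_{2n_j+r})-\varsigma\sqrt r\big\},\qquad r=(L-2)n_j .
\]
Each $M_j$ has the form $\max_k(w_k-g_j(k))$, with $g_j(k)\in(-\infty,\infty]$. In particular, $|M_j(w)-M_j(0)|\le\max_k|w_k|$.

Let $w$ be either the walk or the sequence $(W(k))$; superscripts $S$ and $W$ distinguish the two cases. Consider the centred vector $V_j=(M_j(w)-\E M_j(w),\,w_{n_j})$. By Doob's inequality, for each fixed $\lambda$ the moments $\E\exp\{\lambda|V_j|/\sqrt{n_j}\}$ are bounded uniformly in $j$, in $L$ and in large $n_0$.

Let $v'=(a',t')$ and $v''=(a'',t'')$ be copies of $V_j$, and let $G$ be a copy of $w_r$, all independent. Put $R=t'+a''-a'$ and $\mu=\E(R+G-\varsigma\sqrt r)^+$. The recursion gives
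\begin{equation}\label{rec}
\E M_{j+1}(w)=\E M_j(w)+\mu,\qquad V_{j+1}\overset d=\big(a'+(R+G-\varsigma\sqrt r)^+-\mu,\ t'+t''+G\big).
\end{equation}
Note that $\mu\le C\sqrt r$. Define
\[
e_j=\sup\big|\E F(V_j^S)-\E F(V_j^W)\big|,
\]
where the supremum is over $F\in C^2(\R^2)$ with $\|\nabla^2F(v)\|\le e^{|v|/\sqrt{n_j}}$. The vectors are centred, so we may assume that $F(0)=0$ and $\nabla F(0)=0$. Then $|\nabla F(v)|\le\sqrt{n_j}\,e^{|v|/\sqrt{n_j}}$ and $|F(v)|\le n_je^{|v|/\sqrt{n_j}}$. By \eqref{rio} and the Cauchy--Schwarz inequality, $e_0\le C\sqrt{n_0}$.

\smallskip
\emph{The gain in one generation.} Let $\Psi(x)=\E(x+W(r)-\varsigma\sqrt r)^+$, so that $0\le\Psi''\le r^{-1/2}$. We have
\[
\mu^S-\mu^W=\E K_r(\varsigma-R^S/\sqrt r)+\E\Psi(R^S)-\E\Psi(R^W).
\]
For the first term we use \eqref{edge} and $\E|R^S|\le C\sqrt{n_j}$. In the remaining difference we replace $v'$ and then $v''$. This gives
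\begin{equation}\label{gain}
\big|\mu^S-\mu^W-|\kappa|\varphi_1(1)/6\big|\le C(\sqrt{n_j}+e_j)/\sqrt r+o(1),
\end{equation}
where $o(1)\to0$ as $n_0\to\infty$, uniformly in $j$ and $L$.

\smallskip
\emph{Control of $e_j$.} Take a test function $F$ for $e_{j+1}$, and use \eqref{rec}. First replace $G^S$ by $G^W$ and $\mu^S$ by $\mu^W$. By \eqref{rio}, the Cauchy--Schwarz inequality and \eqref{gain}, this changes the expectation of $F$ by at most
\[
C\sqrt{n_{j+1}}\,(1+|\mu^S-\mu^W|)\le C(\sqrt{n_{j+1}}+e_j).
\]
Integrating out $G^W$ leaves the function
\[
\widetilde F(v',v'')=\int F\big(a'+x^+-\mu^W,\ t'+t''+x-R+\varsigma\sqrt r\big)\,\varphi_r(x-R+\varsigma\sqrt r)\,dx .
\]
We differentiate under the integral sign, and use $n_{j+1}/2\le r\le n_{j+1}$. For large $L$ this gives
\[
\|\nabla^2\widetilde F(v',v'')\|\le Ce^{C(|v'|+|v''|)/\sqrt{n_{j+1}}}\le Ce^{(|v'|+|v''|)/\sqrt{n_j}}.
\]
So replacing $v'$ and then $v''$ costs at most $Ce_j$. Altogether $e_{j+1}\le C(\sqrt{n_{j+1}}+e_j)$. If $\sqrt L\ge2C$, induction gives $e_j\le2C\sqrt{n_j}$ for all $j$.

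Since $\varphi_1(1)/6>1/30$, it follows from \eqref{gain} that $\mu^S-\mu^W\ge|\kappa|/30$ in every generation, once $L$ and $n_0$ are large. Hence
\begin{equation}\label{total}
\E M_j(S)-\E M_j(W)\ge j|\kappa|/30 .
\end{equation}

\emph{Conclusion.} Under any coupling, $M_j(S)-M_j(W)\le\max_{k\le n_j}(S_k-W(k))$. Taking $n_j\le n<n_{j+1}$ in \eqref{total} proves (i).

For (ii), take $n_j\le\sqrt n<n_{j+1}$ and $M=M_j-M_j(0)$. The event $\{M(w_n,\dots,w_{n+n_j})>0\}$ is a crossing event of the required form. The variable $M(w_n,\dots,w_{n+n_j})$ is the sum of $w_n$ and an independent copy of $M(w)$, and $\E M(w)^2\le4n_j\le4\sqrt n$. By the classical Berry--Esseen theorem, in both cases the event has probability
\[
\E\Phi\big(M(w)/\sqrt n\big)+O(n^{-1/2})=\frac12+\frac{\E M(w)}{\sqrt{2\pi n}}+O(n^{-1/2}).
\]
Now (ii) follows from \eqref{total}. \qed

\section{Proofs of Theorems \ref{threg} and \ref{thsn}}\label{sec5}

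\begin{proof}[Proof of Theorem \ref{threg}]
The differences $\xi_k=\phi_k\varepsilon_k/(\sigma\sqrt I)$ satisfy (A1) with the stated $\epsilon$, and they satisfy (A3). Moreover
\[
S_k=\frac{I_k(\theta_k-\theta)}{\sigma\sqrt I},\qquad\langle S\rangle_k=\frac{I_k}I,\qquad\nu(1)=n_I .
\]
Since $g$ is nondecreasing, the event in the theorem coincides a.s.\ with $\{\hS(t)>g(t)\text{ for some }t\ge1\}$. The corresponding set of paths is increasing after time $1$, and \eqref{rel} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsn}]
Condition on $|\xi_1|,\dots,|\xi_n|$. The variables $\xi_i/(a\sqrt{[S]_n})$ are then independent, symmetric and bounded by $\epsilon=\max_i|\xi_i|/(a\sqrt{[S]_n})$. So they satisfy (A1) and (A3). After prolonging the sequence, we have $\hS(t)=\Sigma(a^2t)/a$ for $t\le a^{-2}$. Apply Corollary \ref{cor} with the boundaries $g^\pm(a^2t)/a$ for $t\le a^{-2}$, and $\pm\infty$ afterwards. Brownian scaling and integration over the absolute values finish the proof.
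\end{proof}

\appendix
\section{Proof of Lemma \ref{lem}}

(i) Let $|a|\le1/4$ and $0\le b\le1/3$. Then $1-b\Delta\ge1/2$, so $L\le\sqrt2\,e^{|X|/2}$. The partial derivatives of $L$ of order at most four are bounded by $C(1+|X|)^8e^{|X|/2}$. By \eqref{block}, the functions $q$ and $\E_\mu[XL]$ therefore have bounded derivatives up to order four on this rectangle. At the origin $q=1$, and
\begin{gather*}
\partial_aq=\E_\mu X=0,\qquad\partial_a^2q=-2\partial_bq=\E_\mu[X^2-\Delta]=0,\\
\partial_a^3q=-2\partial_a\partial_bq=\E_\mu[X^3-3X\Delta]=0 .
\end{gather*}
Taylor's formula gives
\[
q=1+O(a^2+b),\qquad\partial_aq=O(|a|^3+|a|b+b^2),\qquad\E_\mu[XL]=a\,\E_\mu X^2+O(a^2+b).
\]
Choose $c_0\le1/4$ so that $q\ge1/2$ for $|a|,b\le c_0$. Since $\E_\mu X^2=\E_\mu\Delta$ and $L/q\le2\sqrt2\,e^{X^*/2}$, all four bounds follow.

(ii) By \eqref{ratio}, for $u\ge3$ the law of $(Z(r))_{r\ge u}$ has density $q(z(u)/u,1/u)$ with respect to the law of $(W(r))_{r\ge u}$. Put $V(s)=sZ(1/s)$ for $0<s\le1/3$, and $V(0)=0$. Time inversion preserves Wiener measure. So the law of $V|_{[0,s]}$ has density $q(v(s),s)$ with respect to Wiener measure.

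Under Wiener measure this density is a positive continuous martingale starting from $1$. The function $q$ is smooth for $b>0$, and by (i) it has bounded derivatives near the origin. By It\^o's formula, the differential of the martingale is $\partial_aq(v(s),s)\,dv(s)$. Girsanov's theorem shows that
\[
V(s)-\int_0^sf(V(s'),s')\,ds',\qquad0\le s\le1/3,
\]
is a standard Brownian motion. Inverting time again, with $u=1/s$ and $r=1/s'$, gives the assertion. \qed

\end{document}
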